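# A CUBE-ROOT LAW AND A THRESHOLD FOR SLACKS IN DATA ENVELOPMENT ANALYSIS OF RANDOM DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Charnes, Cooper and Thrall partitioned Decision Making Units (DMUs) into six classes and conjectured that, for random data, $E$, $NE'$ and $NF$ are the large ones. We show that this fails for $NE'$, the class of inefficient units without slack, when the number $m$ of inputs is large.

Suppose that the input mixes of $n$ DMUs are bounded and randomly perturbed, or are drawn independently from a log-concave law. Then, whatever the outputs, with probability at least $1-1/n$ no inefficient DMU has more than $C(m^2\log 2n)^{1/3}$ positive input multipliers. This order is attained once $n$ exceeds a power of $m$.

Next suppose that there is one output, that the frontier is increasing and uniformly curved, and that the inputs have a regular density on a cube. We prove that $NE'$ then has a sharp threshold at $n=m^{(1/2+o(1))m}$. Its expected share tends to zero below the threshold and to one above it, although samples of exponential size already give scores of any fixed accuracy.

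**KEYWORDS:** data envelopment analysis, virtual multipliers, slacks, random polytopes, log-concave measures, sharp thresholds.

## 1. BACKGROUND AND INTRODUCTION.

Data Envelopment Analysis (DEA) is expected to say both how inefficient a DMU is and where the inefficiency lies. The score answers the first question. The slacks and virtual multipliers answer the second. This paper determines, for several kinds of random data, how much of the second answer is forced by the dimensions of the data.

Let $\mathrm{DMU}_j$, $j=1,\dots,n$, use inputs $x_j\in\mathbb R^m$ to produce outputs $y_j\in\mathbb R^s$. The model of Charnes, Cooper and Rhodes [7] evaluates $\mathrm{DMU}_o$ by the dual programs

$$
\begin{aligned}
&\min\Big\{\theta:\ \sum_j\lambda_jx_j\le\theta x_o,\ \ \sum_j\lambda_jy_j\ge y_o,\ \ \lambda\ge0\Big\},\\
&\max\big\{u^Ty_o:\ u^Ty_j\le v^Tx_j\text{ for all }j,\ \ v^Tx_o=1,\ \ u,v\ge0\big\}.
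\end{aligned}\tag{1}
$$

Charnes, Cooper and Thrall [8], hereafter CCT, divided the DMUs with score one into three classes: $E$ (extreme efficient), $E'$ (efficient but not extreme) and $F$ (having slack). A DMU with a smaller score belongs to $NE$, $NE'$ or $NF$ according to the class of its radial projection. Thus an inefficient DMU is in $NF$ exactly when some multiplier vanishes in every optimal solution.

CCT conjectured in their Section 11 that random data would make $E'$, $F$ and $NE$ very small in comparison with $E$, $NE'$ and $NF$. The first three classes are almost surely empty for continuous data (Lemma 1). The substance of the question therefore lies in the sizes of the other three.

**Example.** Take the following four DMUs under the frontier $y=\sqrt{x_1x_2}$.

| DMU | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $y$ | 2 | 2 | 2 | 2 |
| $x_1$ | 1 | 4 | 4 | 2 |
| $x_2$ | 4 | 1 | 4 | 18 |

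The first two are in $E$. The third has score $5/8$ and is in $NE'$. The fourth has score $1/2$ and a slack of 5 in its second input, so it is in $NF$. That input has a positive marginal product everywhere, so the slack comes only from the lack of comparable units. We ask how common this is.

Tauer and Hanchar [18] studied the number of efficient units by simulation. Olesen and Petersen [15] related the absence of efficient facets of full dimension to insufficient variation in the data. The statistical theory in [1], [14] and [17] treats scores in fixed dimension. With one output and constant returns, their error has order $n^{-2/(m+1)}$ [17].

The closest mathematical work is on thresholds for random polytopes, begun by Dyer, Füredi and McDiarmid [10] and developed in [2], [3] and [16]. It determines when a point enters the convex hull of a sample, which typically takes at least exponentially many observations. The distinction between $NE'$ and $NF$ depends on something finer, namely which coordinates of the normal vanish at the face that is reached.

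Our principal results are the following.

* **Theorem 2** bounds the number of positive input multipliers by $C(m^2\log2n)^{1/3}$ for bounded, randomly perturbed input mixes and for log-concave ones. Nothing is assumed about the outputs. In particular, $NE'$ is empty with high probability when $n\le e^{cm}$ and $m$ is large.
* **Theorem 3 and Corollary 4** treat one output, a uniformly curved frontier and inputs on a cube. They give the number of slacks up to a logarithmic factor below the threshold, and they locate the threshold at $m^{m/2}$.
* **Theorem 5** shows that the order in Theorem 2 is exact for nearly uniform inputs when $n\ge m^C$.

## 2. RANDOM DATA DOMAINS.

Throughout, $m,n\ge2$ and all data are positive. Fix $R>1$ and put $Q=[1,R]^m$. We write $\xi_S$ for the restriction of a vector $\xi$ to a set $S$ of inputs. Changing the unit of an input, or multiplying all the data of a DMU by a positive number, affects none of the classes or counts below.

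In the first two kinds of domain, $x_j=a_j\xi_j$, and we call $\xi_j$ the *mix*. The sizes $a_j>0$ and the outputs $y_j$ are arbitrary. They may be chosen with knowledge of all the mixes.

**Perturbed domains.** Every $\xi_j$ lies in $Q$. For each $o$ and $S$, the conditional density of $\xi_{o,S}$ given the other mixes is at most $D^{|S|}$.

**Log-concave domains.** The $\xi_j$ are independent, with a common log-concave density on the simplex $\{\xi>0:\sum_i\xi_i=1\}$.

**Frontier domains.** Here $s=1$, and there is a second constant $\kappa\ge1$. The frontier $f$ is continuously differentiable and homogeneous of degree one. For $x,x'\in Q$ it satisfies

$$\frac1{\kappa m}\le\partial_if(x)\le\frac\kappa m,\tag{2}$$

$$\frac{\delta(x,x')^2}{\kappa m}\le\nabla f(x)^Tx'-f(x')\le\frac{\kappa\,\delta(x,x')^2}{m},\tag{3}$$

where $\delta(x,x')$ is the distance from $x'$ to the line through $0$ and $x$. By Euler's relation $f(x)=\nabla f(x)^Tx$, the function $f$ is concave on $Q$ and lies between $1/\kappa$ and $\kappa R$ there.

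Let $V$ be convex and continuously differentiable on $Q$, with $|\partial_iV|\le\kappa$. Let $\mu$ be the probability measure with density proportional to $e^{-V(x)}$ on

$$T=\{(x,y):x\in Q,\ 0\le y\le f(x)\}.$$

The points $z_j=(x_j,y_j)$ are independent, with a common density $g$ relative to $\mu$ such that

$$g\le\kappa\ \text{ on }T,\qquad g\ge1/\kappa\ \text{ where }y\ge(1-1/\kappa)f(x).\tag{4}$$

For frontier domains, $c$ and $C$ denote positive constants that depend only on $R$ and $\kappa$. They never depend on $m$ or $n$.

## 3. SOME EXAMPLES.

**Example 1.** Start from any table with entries in $[1,R-\sigma]$, and add independent errors uniform on $[0,\sigma]$. The columns are the mixes of a perturbed domain with $D=1/\sigma$.

**Example 2.** Independent gamma inputs with shape parameters at least one have, in suitable units, Dirichlet mixes. They form a log-concave domain.

**Example 3.** Let $f(x)=\prod_ix_i^{\alpha_i}$, where $\sum_i\alpha_i=1$ and each $m\alpha_i$ lies between two fixed positive numbers. Then (2) holds. With $r_i=x_i'/x_i$, the middle term of (3) is

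$$f(x)\Big(\sum_i\alpha_ir_i-\prod_ir_i^{\alpha_i}\Big).$$

By [6], the bracket lies between $1/(2R)$ and $R/2$ times $\min_t\sum_i\alpha_i(r_i-t)^2$. This gives (3).

Now draw $x_j$ uniformly from $Q$ and put $y_j=e_jf(x_j)$. Here $e_j\in(0,1)$ is independent of $x_j$ and has a bounded density that is bounded away from zero near one. This familiar Monte Carlo design is a frontier domain with $V=0$. Other choices of $V$ allow dependent inputs.

## 4. A LINEAR PROGRAMMING FORMULATION.

The *deleted programs* are the programs (1) with the index $j=o$ omitted from the comparison set. Let $\theta_o>0$ be their value.

Let $k_o$ be the number of inputs that have a positive multiplier in some optimal solution of the deleted programs. These inputs have no slack in any optimal solution. By strong complementary slackness, some optimal solution has slack in all the other $m-k_o$ inputs.

**Lemma 1.** *Suppose that no two DMUs are proportional.*

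(a) *$\mathrm{DMU}_o$ belongs to $E$, to $E'\cup F$, or to $NE\cup NE'\cup NF$ according as $\theta_o>1$, $\theta_o=1$ or $\theta_o<1$.*

(b) *If $\theta_o<1$, deletion does not change the optimal solutions. In this case $k_o<m$ implies $\mathrm{DMU}_o\in NF$, and the converse holds when $s=1$.*

(c) *If $(x_o,y_o)$ has a conditional density given the other DMUs, then almost surely $\mathrm{DMU}_o\notin E'\cup F\cup NE$.*

Proof: Consider a feasible solution of (1) with $\theta\le1$. If $\lambda_o=1$, then $\theta=1$ and all other $\lambda_j$ vanish. Otherwise $\lambda_o<1$, and dividing the other $\lambda_j$ by $1-\lambda_o$ shows that $\theta_o\le(\theta-\lambda_o)/(1-\lambda_o)\le\theta$. Hence (1) has value $\min(1,\theta_o)$, and the solution with $\lambda_o=1$ is the only optimum exactly when $\theta_o>1$. This uniqueness is criterion (E4) of CCT's Theorem 6, so (a) follows.

If $\theta_o<1$, optimal multipliers satisfy the omitted constraint strictly, and so $\lambda_o=0$. When $s=1$ the output multiplier is positive. This gives (b).

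Finally, $\theta_o$ is homogeneous of degree one in $y_o$, so $\theta_o=1$ is a null event. Membership in $NE$ requires $x_o$ to be proportional to another $x_j$, which is also null. ∎

When $s=1$ we use the sample frontier

$$
\hat f(x)=\max\Big\{\sum_{j\ne o}\lambda_jy_j:\sum_{j\ne o}\lambda_jx_j\le x,\ \lambda\ge0\Big\}
=\min\{v^Tx:\ v\ge0,\ v^Tx_j\ge y_j\ (j\ne o)\}.\tag{5}
$$

It is nondecreasing and homogeneous of degree one. We have $\theta_o=y_o/\hat f(x_o)$, and the optimal $\lambda$ and $v$ in (5) at $x_o$ are positive multiples of those of the deleted programs. In a frontier domain, $v=\nabla f(x)$ is feasible in (5) by (3), so $\hat f\le f$ on $Q$.

## 5. THE PRINCIPAL THEOREMS.

**Theorem 2. Cube-Root Theorem.** *Consider a perturbed or a log-concave domain, with any number of outputs. Put*

$$K=C_*(m^2\log 2n)^{1/3},$$

*where $C_*=(200DR^2)^{2/3}$ in the first case and $C_*$ is an absolute constant in the second. With probability at least $1-1/n$, the following holds for all $o$, all $\lambda\ge0$ and all $\theta>0$: if*

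$$\sum_{j\ne o}\lambda_jx_j\le\theta x_o,\tag{6}$$

*then equality holds in at most $K$ inputs.*

*On this event every $k_o$ is at most $K$. If also $\log2n<m/C_*^3$, then $E'$, $NE$ and $NE'$ are empty.*

For frontier domains, the probability that $\mathrm{DMU}_o$ lies in a class is the expected share of that class. We write it as $\mathbb P(E)$, $\mathbb P(NF)$, and so on. Put

$$\gamma=\frac2{m+1},\qquad\rho=n^\gamma,\qquad\Gamma=\rho^\gamma(m+\log n)^{C_0\gamma},$$

where $C_0$ is the constant of Lemma 7. The factor $\Gamma$ is bounded by a constant when $\log n\le m^2$, a range that extends far beyond the threshold.

**Theorem 3. Class Size Theorem.** *In a frontier domain:*

(i) *$c/\rho\le\mathbb P(E)\le C\Gamma/\rho$. The mean error of the score, as an estimate of $y_o/f(x_o)$, is at most $C\Gamma/\rho$.*

(ii) *$\mathbb P(NF)\le\mathbb E(m-k_o)\le C\Gamma\,m\log(m\rho)/\rho$.*

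(iii) *If $\rho\le cm/\log m$, then with probability at least $1-C/m$ every optimal solution of the deleted program has slack in at least $cm/\rho$ inputs.*

For fixed $m$, the order in (i) reflects the known rate [17]. The main assertions are (ii) and (iii).

**Corollary 4. Threshold for $NE'$.** *Consider frontier domains with fixed $R$ and $\kappa$.*

(a) *If $\rho\le cm/\log m$, then $\mathbb P(NE')\le C/m$. If in addition $\rho\to\infty$, then $\mathbb P(NF)\to1$.*

(b) *If $\rho/(m\log m)\to\infty$, then $\mathbb P(NE')\to1$.*

(c) *For every $n$, $\min\{\mathbb P(E),\mathbb P(NE')\}\le C(\log m)/m$.*

*In particular, for each $\varepsilon>0$, as $m\to\infty$,*

$$
\mathbb P(NE')\to\begin{cases}0&\text{if }n\le m^{(1/2-\varepsilon)m},\\1&\text{if }n\ge m^{(1/2+\varepsilon)m}.\end{cases}
$$

By (c), when $m$ is large there is no sample size at which all three conjectured classes have substantial shares.

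**Theorem 5.** *In a frontier domain with $V=0$ and $n\ge m^C$, with probability at least $1-C/m$,*

$$c\min\{m,(m^2\log n)^{1/3}\}\le k_o\le C\min\{m,(m^2\log n)^{1/3}\}.$$

The proofs occupy Sections 6 to 8.

## 6. PROOFS OF THE PRINCIPAL THEOREMS (PART 1).

Theorem 2 rests on the small volume of a polytope with few vertices. Such estimates are classical for bounded vertices [5], and related estimates for log-concave samples appear in [9]. We need a bound strong enough to survive a union over all sets of inputs.

For the log-concave case we use three known results. Let $U$ be a centered log-concave vector in $\mathbb R^k$ with identity covariance. The constants are absolute.

* The density of $U$ is at most $C^k$. This is the slicing theorem of Klartag and Lehec [13].
* For $2\le p\le k$, the body $Z_p$ with support function $(\mathbb E|u^TU|^p)^{1/p}$ has volume at most $(C\sqrt{p/k})^k$. This is due to Paouris; see [4, Theorem 5.1.17].
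* Every symmetric convex body $B$ and its polar satisfy $(c/k)^k\le\operatorname{vol}B\,\operatorname{vol}B^\circ\le(C/k)^k$. These are the Bourgain–Milman and Santaló inequalities; see [4].

**Lemma 6.** *Let $U_1,\dots,U_n$ be independent, with a common centered log-concave density on $\mathbb R^k$. If $p=2\log2n\le k$, then*

$$\mathbb P\big(U_n\in\operatorname{conv}\{\pm U_j:j<n\}\big)\le(C\sqrt{p/k})^k.$$

Proof: We may assume identity covariance. Put

$$B_0=\{u:\mathbb E|u^TU_1|^p\le e^{-p}\}=e^{-1}Z_p^\circ,\qquad B_j=B_{j-1}\cap\{u:|u^TU_j|\le1\}.$$

The quoted results give $\operatorname{vol}B_0\ge(c/\sqrt{pk})^k$.

Fix $B_{j-1}$ and $U_j$, let $u$ be uniform on $B_{j-1}$, and put $\phi=|u^TU_j|$. Then $q=\mathbb P_u(\phi\le1)$ equals $\operatorname{vol}B_j/\operatorname{vol}B_{j-1}$. By symmetry and Brunn's theorem, $\phi$ has a nonincreasing density.

If $q\ge1/2$, then $1/q\le1+2(1-q)\le1+2\mathbb E_u\phi^p$. If $q<1/2$, then $\mathbb P_u(\phi\le1/(2q))\le1/2$, so $\mathbb E_u\phi^p\ge1/(4q)$. In both cases

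$$1/q\le1+4\mathbb E_u\phi^p.$$

Since $B_{j-1}\subset B_0$, the average of the right side over $U_j$ is at most $1+4e^{-p}=1+n^{-2}$. Iterating gives

$$\mathbb E(1/\operatorname{vol}B_{n-1})\le e/\operatorname{vol}B_0.$$

The convex hull lies in $B_{n-1}^\circ$. By Santaló's inequality its expected volume is at most $(C\sqrt{p/k})^k$. The bound on the density of $U_n$ completes the proof. ∎

**Proof of Theorem 2:** We may assume $K<m$. Suppose that equality holds in (6) on a set $S$. With $t_j=\lambda_ja_j/(\theta a_o)$ we have

$$\xi_{o,S}=\sum_{j\ne o}t_j\xi_{j,S},\qquad t_j\ge0.\tag{7}$$

*Perturbed domains.* Take $|S|=k=\lfloor K\rfloor+1\le m$. Any one coordinate of (7) gives $\sum t_j\le R$. Hence $\xi_{o,S}$ lies in $P=\operatorname{conv}\{\pm R\xi_{j,S}:j\ne o\}$, whose vertices have norm at most $R^2\sqrt k$.

Let $\zeta$ be standard Gaussian in $\mathbb R^k$. Then $\mathbb E\max_{x\in P}\zeta^Tx\le R^2\sqrt{2k\log2n}$ and $\mathbb E|\zeta|\ge\sqrt{k/2}$. Urysohn's inequality gives

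$$(\operatorname{vol}P)^{1/k}\le\sqrt{\frac{2\pi e}k}\;\frac{\mathbb E\max_{x\in P}\zeta^Tx}{\mathbb E|\zeta|}\le9R^2\sqrt{\frac{\log2n}k}.$$

There are at most $n(em/k)^k$ pairs $(o,S)$. The probability that (7) is solvable for one of them is therefore at most

$$n\big(9eDR^2m\sqrt{\log2n}\;k^{-3/2}\big)^k\le ne^{-2k}.$$

Necessarily $D\ge1/(R-1)$, so $C_*\ge1$. Thus $k^3\ge m^2\log2n\ge k^2\log2n$, and the probability is at most $1/n$.

*Log-concave domains.* Take $|S|=k+1$, where $k=\lfloor K\rfloor$. Summing all coordinates of (6) gives $\sum t_j\le1$.

Let $\Pi:\mathbb R^S\to\mathbb R^k$ be a linear surjection whose kernel is spanned by $\mathbb E\xi_{1,S}$. The map $\xi\mapsto\Pi\xi_S$ annihilates $\mathbb E\xi_1$, so it maps the hyperplane $\sum_i\xi_i=1$ onto $\mathbb R^k$. The vectors $U_j=\Pi\xi_{j,S}$ therefore have a centered log-concave density. By (7), $U_o\in\operatorname{conv}\{\pm U_j:j\ne o\}$.

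For large $C_*$ we have $k\ge2\log2n$ and $k\ge\log m$. By Lemma 6 the total probability is at most

$$nm\big(Cm\sqrt{\log2n}\;k^{-3/2}\big)^k\le nme^{-3k}\le1/n.$$

In both cases $k_o\le K$ follows from complementary slackness. Since $K<m$, every DMU with $\theta_o\le1$ has an optimal solution with slack, so it lies in $F$ or $NF$. ∎

## 7. PROOFS OF THE PRINCIPAL THEOREMS (PART 2).

In this section and the next, the domain is a frontier domain.

To prove that an input has a positive multiplier, we shall increase that input and show that $\hat f$ rises. Typically some input of $x_o$ is within about $1/m$ of $R$, so the available rise is only of order $1/m^2$. A comparison of $\hat f$ with $f$ has error $1/\rho$ and would require $\rho\gg m^2$. We therefore compare $\hat f$ with a deterministic program that reproduces its bias, and we estimate the multipliers of that program.

We first record two consequences of (2), (4) and $|\partial_iV|\le\kappa$. Let $\mu_0$ be the probability measure on $Q$ with density proportional to $e^{-V}$.

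(P1) The density of $\mu$ on $T$ lies between $c^m$ and $C^m$.

(P2) Each $x_j$ has density at most $C$ relative to $\mu_0$. Under $\mu_0$, the conditional density of any coordinate given the others lies between $c$ and $C$.

For $x$ in the interior of $Q$ put

$$d_i=\min(x_i-1,\,R-x_i,\,1),\qquad G(x)=\prod_id_i^{-\gamma},\qquad H(x)=\sum_i\frac1{d_i}\ge m.$$

Let $G_i$ be the product $G$ with its $i$th factor omitted. Under $\mu_0$, the conditional mean of $d_i^{-\gamma}$ given the other coordinates is at most $1+C\int_0^1(t^{-\gamma}-1)\,dt\le1+C\gamma$. Removing one factor at a time gives

$$\mathbb E_{\mu_0}G\le C,\qquad\mathbb E_{\mu_0}G_i\le C.\tag{8}$$

Let $\Lambda(\omega)=\log\int e^{\omega^Tz}d\mu(z)$, and let $\Lambda^*$ be its Legendre transform. The gradient of $\Lambda$ is a diffeomorphism onto the interior of $T$, with inverse $\nabla\Lambda^*$. The sublevel sets of $\Lambda^*$ are compact subsets of that interior. The use of these sets to approximate random hulls goes back to [10]. The next lemma combines two results from this line of work; compare [16].

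**Lemma 7.** *For a sufficiently large constant $C_0$, put*

$$\Delta=C_0\log(m+\log n),\qquad L=\log n-\Delta.$$

*If $\Lambda^*(x,y)\le L$, then $\mathbb P(\hat f(x)<y)\le e^{-2m}n^{-2}$.*

Proof: The depth $q$ of $z=(x,y)$ is the infimum of the measures of the closed half-spaces containing $z$. For log-concave $\mu$, Brazitikos and Chasapis [2] proved that

$$\Lambda^*(z)\ge(1-\varepsilon)\log(1/q)+\log(\varepsilon/2^{1-\varepsilon})\qquad(0<\varepsilon<1).$$

Taking $\varepsilon=1/(L+2)$ gives $q\ge ce^{-L}/(L+2)^2$.

The layer $y\ge(1-1/\kappa)f(x)$ has $\mu$-measure $1/\kappa$. By (4), we can mark each $z_j$ with probability $\kappa^{-2}$ in such a way that marked points have the law of $\mu$ conditioned on this layer. Lower the output of each marked point to $f(x_j)-\kappa(f(x_j)-y_j)$. Marked points now have law $\mu$, so $z$ has depth at least $q/\kappa^2$ under the law of the modified points.

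Hayakawa, Lyons and Oberhauser [12] proved that a point of depth $\alpha$ in $\mathbb R^d$ lies in the convex hull of $\lceil3d/\alpha\rceil$ independent points with probability at least $1/2$. For large $C_0$, our $n-1$ points contain at least $3(m+\log n)$ disjoint groups of the required size. If the hull of one group contains $z$, then $\hat f(x)\ge y$. All groups fail with probability at most $e^{-2(m+\log n)}$. ∎

Put $M=e^{\gamma L}$. We note that

$$M\le\rho,\qquad\Gamma/\rho=\rho^\gamma/M,\qquad\Delta\le C_0\log(m\rho),\tag{9}$$

where the last inequality uses $\log n\le m(\rho-1)$.

In Lemmas 8 to 10 we assume $L>0$ and fix $x$ in the interior of $Q$.

**Lemma 8.** *There are $\beta>0$, $w\ge0$ and $a>0$ such that the function $\ell(x',y')=\beta y'-w^Tx'$ has the following properties.*

(a) *$\nu=e^{L+\ell}\mu$ is a probability measure, and its mean $\bar z=(\bar x,\bar y)$ satisfies $\ell(\bar z)=0$.*

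(b) *$\bar x\le ax$, with equality in every coordinate for which $w_i>0$.*

(c) *$w^Tx\le\beta f(x)$, and $\mathbb P\big(\beta\hat f(x)<w^Tx\big)\le e^{-2m}n^{-2}$.*

Proof: Maximize $y'/\max_i(x_i'/x_i)$ over $B=\{\Lambda^*\le L\}$. Let the maximum $\Phi$ be attained at $\bar z$, and put $a=\max_i\bar x_i/x_i$, so that $\bar y=a\Phi$.

The open convex cone

$$\mathcal C=\{(x',y')\in\mathbb R^{m+1}:y'>\Phi\max_i(x_i'/x_i)\}$$

is disjoint from $B$ and has $\bar z$ in its closure. Hence $\Lambda^*(\bar z)=L$. A hyperplane separating $B$ from $\mathcal C$ must have the nonzero normal $\nabla\Lambda^*(\bar z)$, which we write as $(-w,\beta)$. Thus $\ell\ge\ell(\bar z)$ on the closure of $\mathcal C$.

Testing this at $0$ and $2\bar z$ gives $\ell(\bar z)=0$. Testing at $(0,1)$, at the negative input unit vectors and at $\pm(x,\Phi)$ gives

$$\beta\ge0,\qquad w\ge0,\qquad\beta\Phi=w^Tx.$$

The normal is nonzero, so $\beta>0$.

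Now $\Lambda(-w,\beta)=\ell(\bar z)-\Lambda^*(\bar z)=-L$ and $\nabla\Lambda(-w,\beta)=\bar z$, which is (a). Next, $w^T\bar x=\beta\bar y=aw^Tx$, which gives (b).

By (2) and (3), $a\Phi\le f(\bar x)\le\nabla f(x)^T\bar x\le af(x)$. Outside the exceptional event of Lemma 7, $a\hat f(x)\ge\hat f(\bar x)\ge a\Phi$. These two facts give (c). ∎

**Lemma 9.** *We have $\ell\le Cm$ on $T$, and*

$$\beta\le Cm\rho,\qquad\min(1,m/\beta)\le CG(x)/M.$$

Proof: By Fradelizi's inequality [11], a log-concave density on $\mathbb R^d$ is at most $e^d$ times its value at the mean. Apply this to $\nu$. Since $\ell(\bar z)=0$ and $V$ varies by at most $\kappa Rm$, we obtain $\ell\le Cm$.

Let $x^*$ maximize $\beta f(x')-w^Tx'$ on $Q$. The first order condition and (3) give

$$\beta f(x')-w^Tx'\le Cm-\beta\,\delta(x^*,x')^2/(\kappa m).$$

Integrate $e^\ell$ first in $y'$, then along the direction of $x^*$, and then over the $m-1$ orthogonal directions. By (P1),

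$$e^{-L}=\int e^\ell d\mu\le C^m\,\frac{R\sqrt m}{\beta}\Big(\frac{\pi\kappa m}\beta\Big)^{(m-1)/2}\le\Big(\frac{Cm}\beta\Big)^{(m+1)/2}.$$

Hence $\beta\le CmM\le Cm\rho$.

For the last bound put $h=\min(1,m/\beta)$, and number the inputs so that $d_1$ is smallest. Consider the points $(x',y')$ with $x'=(1+\tau)x+u$, where

$$|\tau|\le\frac{d_1}{2R},\qquad u_1=0,\qquad|u_i|\le\frac{\sqrt h\,d_i}2\ \ (i\ge2),\qquad f(x')-\frac h\kappa\le y'\le f(x').$$

They form a subset of $T$ of volume at least $c\,h^{(m+1)/2}\prod_id_i$. On this set $x'$ has average $x$, and $\delta(x,x')^2\le hm$. By (3), the average of $y'$ is at least $f(x)-Ch$. By Lemma 8(c), the average of $\ell$ is at least $-C\beta h\ge-Cm$. Jensen's inequality and (P1) now give

$$e^{-L}\ge c^mh^{(m+1)/2}\prod_id_i.$$

Raising this to the power $\gamma$ completes the proof. ∎

The next lemma is the central estimate. It bounds the total amount by which the multipliers $w_i$ fall below $\beta/(\kappa m)$, and the bound does not grow with the sample size.

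**Lemma 10.** *For every set $S$ of inputs,*

$$\sum_{i\in S}w_i\ge\frac{|S|\beta}{\kappa m}-CH(x).$$

Proof: Under $\nu$, the input vector $x'$ has a density $p$ proportional to $e^{-V-w^Tx'}(e^{\beta f}-1)$. Thus

$$\partial_i\log p=\chi\,\partial_if-w_i-\partial_iV,\qquad\chi=\frac\beta{1-e^{-\beta f}}\in[\beta,\beta+\kappa].\tag{10}$$

Let $p_i$ be the marginal density of $x_i'$. Integration by parts gives

$$J_i:=p_i(R)-p_i(1)=\mathbb E_\nu\,\partial_i\log p\ge\frac\beta{\kappa m}-w_i-\kappa,\tag{11}$$

$$J_i':=Rp_i(R)-p_i(1)=1+\mathbb E_\nu(x_i'\,\partial_i\log p).$$

Direct integration gives $\mathbb E_\nu(\beta y'\mid x')=\chi f-1$. By Euler's relation and $\ell(\bar z)=0$,

$$\sum_iJ_i'=m+1-\mathbb E_\nu(x'^T\nabla V)\le Cm.\tag{12}$$

A log-concave density $r$ on $[0,\infty)$ has a nondecreasing hazard rate. Its tail at $t$ is therefore at most $e^{-r(0)t}$, and its mean is at most $1/r(0)$. The marginal $p_i$ is log-concave. Applying this fact at both of its endpoints gives

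$$p_i(1)\le\frac1{\bar x_i-1},\qquad p_i(R)\le\frac1{R-\bar x_i}.\tag{13}$$

By (11) and $H\ge m$, it suffices to prove $\sum_i\max(J_i,0)\le CH$.

If $a\le1$, then $\bar x\le x$, and (13) gives $J_i\le1/d_i$ for every $i$.

Suppose $a>1$. When $w_i>0$ we have $\bar x_i=ax_i\ge x_i$, so $J_i'\ge-1/d_i$ by (13). When $w_i=0$ we have $J_i'\ge J_i\ge-\kappa$ by (11). The negative parts of the $J_i'$ therefore sum to at most $H+\kappa m$. By (12), their positive parts sum to at most $CH$. Since $J_i\le J_i'$, the proof is complete. ∎

## 8. PROOFS OF THE PRINCIPAL THEOREMS (PART 3).

We condition on $x_o=x$, which is independent of $\hat f$. The index $j$ ranges over the other DMUs. If $L\le0$, then $\Gamma/\rho\ge1$ by (9), and the upper bounds in Theorem 3(i) and (ii) are trivial. We therefore assume $L>0$ when proving them.

**Proof of Theorem 3(i):** The conditional density of $y_o$ is at most $C$, and it is at least $c$ on $[f(x)-\kappa^{-2},f(x)]$. Membership in $E$ means $y_o>\hat f(x)$. The error of the score is at most $(f(x)-\hat f(x))/f(x)$.

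Outside the exceptional event of Lemma 8(c), $f(x)-\hat f(x)\le\ell(x,f(x))/\beta$. This difference is also at most $\kappa R$. By Lemma 9 it is therefore at most $CG(x)/M$. Both upper bounds follow from (P2), (8) and (9).

For the lower bound, consider the points of $T$ with $\nabla f(x)^Tx'-y'\le\varepsilon$. They satisfy $\delta(x,x')^2\le\kappa m\varepsilon$ and $f(x')-y'\le\varepsilon$. Their inputs lie in a cylinder of radius $\sqrt{\kappa m\varepsilon}$ and length $R\sqrt m$, so their measure is at most $C^m\varepsilon^{(m+1)/2}$.

Take $\varepsilon=c/\rho$. With probability at least $1/2$, no $z_j$ is such a point. An optimal $\lambda$ in (5) makes some input constraint tight, so $\sum\lambda_j\ge1/R$. On this event $\hat f(x)\le f(x)-\varepsilon/R$, and hence $\mathbb P(E)\ge c/\rho$. ∎

**Proof of Theorem 3(ii):** The first inequality follows from Lemma 1. For large constants $C_1,C_2,C_3$ put

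$$h=\frac{C_1G(x)}M,\qquad t=C_2h\log(m\rho),\qquad k=\lceil C_3hH(x)\rceil,\qquad I=\{i:R-x_i\ge2t\}.$$

We claim that, with conditional probability at least $1-C/\rho$,

$$m-k_o\le C_3hH(x)+m-|I|.\tag{14}$$

This is trivial if $h\ge1$, so assume $h<1$.

For each $S\subset I$ of size $k$, let $x^S$ be obtained from $x$ by adding $t$ to the inputs in $S$. No $d_i$ falls below half its value, so $G(x^S)\le4G(x)$ and $H(x^S)\le2H(x)$. Take $\beta$, $w$ and $\ell$ from Lemma 8 at the point $x^S$. Lemma 9 gives $\beta\ge m/h$, and Lemma 10 then gives

$$\sum_{i\in S}w_i\ge\frac k{2\kappa h}.\tag{15}$$

Since $\int e^\ell d\mu=e^{-L}$, Markov's inequality gives

$$\mathbb P\big(\max_j\ell(z_j)>\Delta+2k\log(m\rho)\big)\le\kappa(m\rho)^{-2k}.$$

There are at most $\min(m^k,2^m)$ sets $S$. Hence, with probability at least $1-C/\rho$, neither this event nor the exceptional event of Lemma 8(c) occurs for any $S$.

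An optimal $\lambda$ in (5) at $x$ has $\sum\lambda_j\le R$. For every $S$ we therefore have

$$\beta\hat f(x)\le w^Tx+R\big(\Delta+2k\log(m\rho)\big),$$

whereas (15) gives

$$\beta\hat f(x^S)\ge w^Tx^S\ge w^Tx+\frac{C_2k\log(m\rho)}{2\kappa}.$$

By (9), $\hat f(x^S)>\hat f(x)$ when $C_2>2\kappa R(C_0+2)$.

If an optimal multiplier $v$ at $x$ vanished on $S$, we would have $\hat f(x^S)\le v^Tx^S=\hat f(x)$. So $v$ has fewer than $k$ zeros in $I$, which proves (14).

It remains to average over $x$. By (P2) we may use $\mu_0$. The event $\Omega=\{d_i\ge1/(m\rho)\text{ for all }i\}$ fails with probability at most $C/\rho$. On $\Omega$ we have $G\le(m\rho)^\gamma G_i$, so $h\le CG_i\Gamma/\rho$ for every $i$. Since $G_i$ does not involve $x_i$, we can integrate first over $x_i$ and then use (8). This gives

$$\mathbb E\big(1_\Omega\,h/d_i\big)+\mathbb P(\Omega,\ i\notin I)\le C\Gamma\log(m\rho)/\rho.$$

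Sum over $i$. The exceptional events add at most $Cm/\rho$ to $\mathbb E(m-k_o)$. ∎

**Proof of Theorem 3(iii):** Here $\Delta\le C\log m$. If $L>0$, take $\ell$ and $\nu$ from Lemma 8 at $x$. If $L\le0$, take $\ell=0$ and $\nu=\mu$. In either case we have three facts.

* The measures satisfy $ne^\ell\mu\le e^\Delta\nu$.
* The input density $p$ of $\nu$ satisfies $\partial_i\log p\le C\rho$. For $L>0$ this follows from (10) and Lemma 9. Otherwise $p$ is proportional to $fe^{-V}$.
* With probability at least $1-e^{-2m}$, every optimal $\lambda$ in (5) satisfies $\sum\lambda_j\ell(z_j)\ge0$. For $L>0$ this follows from Lemma 8(c).

Put $\varepsilon=c_1/\rho$, with $c_1$ small. Under $\nu$, given the other inputs, $R-x_i'$ has a density whose logarithmic derivative is at least $-C\rho$. It therefore dominates stochastically an exponential variable of rate $C\rho$ conditioned to lie in $[0,R-1]$. Consequently

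$$\mathbb E_\nu\big(e^{-(R-x_i')/\varepsilon}\mid\text{other inputs}\big)\le\varepsilon\Big(C\rho+\frac1{R-1}\Big)\le Cc_1.$$

Define $\phi_S(x')=\sum_{i\in S}(R-x_i')/\varepsilon$. Removing one factor at a time gives

$$\mathbb E_\nu e^{-\phi_S}\le(Cc_1)^{|S|}.\tag{16}$$

Fix $c_1$ so that $4e^{R+1}Cc_1\le e^{-1}$ and $c_1\le R-1$.

Under $\mu_0$, the number of coordinates in a given subinterval of length $\varepsilon$ dominates a binomial variable with mean $c_2\varepsilon m$. Put $k=\lfloor c_2\varepsilon m/4\rfloor$. If the constant in the hypothesis $\rho\le cm/\log m$ is small enough, then $k\ge\Delta+2\log m$. By (P2) and Chernoff's bound, with probability at least $1-C/m$ some input satisfies $x_i\le1+\varepsilon$, and there is a set $I$ of $2k$ inputs satisfying $x_i\ge R-\varepsilon$. Fix such $x$ and $I$.

Suppose that an optimal $\lambda$ with $\sum\lambda_j\ell(z_j)\ge0$ has no slack on a set $S\subset I$ of size $k$. The smallest input gives $\sum\lambda_j\le1+\varepsilon$. For $i\in S$ it follows that

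$$\frac{\sum_j\lambda_jx_{ij}}{\sum_j\lambda_j}\ge\frac{R-\varepsilon}{1+\varepsilon}\ge R-(R+1)\varepsilon.$$

The $\lambda$-weighted average of $\ell(z_j)-\phi_S(x_j)$ is therefore at least $-(R+1)k$, and so is its value for some $j$. By (16) and Markov's inequality, the probability that such $S$ and $j$ exist is at most

$$4^k\kappa e^\Delta e^{(R+1)k}(Cc_1)^k\le\kappa e^{\Delta-k}\le C/m.$$

Outside these events, every optimal solution has more than $k$ slacks, and $k\ge cm/\rho$. ∎

**Proof of Corollary 4:** By Lemma 1, only $E$, $NE'$ and $NF$ occur. When $\log n\le m^2$, the factor $\Gamma$ is bounded, and (a), (b) and (c) follow directly from Theorem 3.

When $\log n>m^2$, we have $m\le\log\rho$ and $\Gamma\le C\rho^{2/3}(\log\rho)^C$. Theorem 3 then gives $\mathbb P(E)+\mathbb P(NF)\le C\rho^{-1/4}$, which proves (b) and (c) in this range. The last assertion follows from $\rho=n^{2/(m+1)}$. ∎

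**Proof of Theorem 5:** By (P2), a frontier domain is a perturbed domain with $D\le C$. The upper bound therefore follows from Theorem 2.

For the lower bound we may assume that $m$ is large. Put

$$\eta=\Big(\frac{\log n}m\Big)^{1/3},\qquad b=\frac{R+1}2,\qquad\bar f=\mathbb E_{\mu_0}f.$$

The condition $n\ge m^C$ ensures that $L\ge\frac12\log n$.

For each small set $S$ of inputs we shall choose a product law $\pi_S$ on $Q$ whose relative entropy with respect to $\mu_0$ is at most $\eta^3m/4$. Draw $x'$ from $\pi_S$ and then $y'$ uniformly from $[(1-1/m)f(x'),f(x')]$. The joint law has relative entropy at most $\eta^3m/4+\log(Cm)\le L$ with respect to $\mu$. By Jensen's inequality, its mean $(\bar x,\bar y)$ satisfies $\Lambda^*(\bar x,\bar y)\le L$. By Lemma 7, with probability at least $1-e^{-m}$ we have $\hat f(\bar x)\ge\bar y$ for all these $S$.

Suppose that an optimal multiplier $v$ at $x_o$ vanishes outside $S$, and that $\bar x_i\le a$ on $S$. Then

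$$\hat f(x_o)=v^Tx_o\ge\sum_iv_i\ge\frac{v^T\bar x}a\ge\frac{\hat f(\bar x)}a\ge\frac{\mathbb E_{\pi_S}f-C/m}a.\tag{17}$$

We show that (17) is impossible when $S$ is small.

For $|\tau|\le(R-1)/6$, let $\sigma_\tau$ have density $1+12\tau(t-b)/(R-1)^2$ relative to the uniform law on $[1,R]$. It has mean $b+\tau$ and relative entropy at most $12\tau^2/(R-1)^2$, and it increases stochastically with $\tau$. We distinguish two cases by means of a small constant $\eta_0$.

*Case 1: $\eta\le\eta_0$.* Let $I=\{i:x_{io}\le1+(R-1)\eta\}$. By the Chernoff, Hoeffding and bounded differences inequalities, with probability at least $1-C/m$ we have $|I|\ge\eta m/2$ and, for every $j\ne o$,

$$\frac1{|I|}\sum_{i\in I}x_{ij}\ge b-C\eta,\qquad f(x_j)\le\bar f+C\eta.$$

The union over $j$ is justified by $\eta^2|I|\ge\frac12\log n$. Averaging the constraints in (5) over $I$ gives $(b-C\eta)\sum\lambda_j\le1+(R-1)\eta$. Hence

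$$\hat f(x_o)\le\bar f/b+C_1\eta.\tag{18}$$

For $|S|\le c_1\eta m$, let $\pi_S$ have factors $\sigma_{-\tau}$ on $S$, where $\tau=C_2\eta$, and uniform factors elsewhere. Monotone coupling and (2) give $\mathbb E_{\pi_S}f\ge\bar f-\kappa c_1\tau$. With $a=b-\tau\ge1$, the right side of (17) is at least

$$\bar f/b+\tau\bar f/b^2-\kappa c_1\tau-C/m.$$

Choose $C_2$ large, then $\eta_0$ small enough that $\sigma_{-\tau}$ is defined, and then $c_1$ small. The entropy condition holds, and (17) contradicts (18). Thus $k_o>c_1\eta m$.

*Case 2: $\eta>\eta_0$.* Fix $\tau>0$ with $12\tau^2/(R-1)^2\le\eta_0^3/8$. For $|S|\le c_2m$, let $\pi_S$ have factors $\sigma_\tau$ outside $S$ and factors uniform on $[1,1+\varepsilon]$ on $S$. Then

$$\mathbb E_{\pi_S}f\ge\bar f+(1-c_2)\tau/\kappa-\kappa Rc_2,$$

and the relative entropy is at most $\eta_0^3m/8+c_2m\log((R-1)/\varepsilon)$.

Choose $\varepsilon$ small and then $c_2$ small. The entropy condition holds, and (17) with $a=1+\varepsilon$ gives $\hat f(x_o)\ge\bar f+\tau/(2\kappa)$. But by the bounded differences inequality, $\hat f(x_o)\le f(x_o)<\bar f+\tau/(2\kappa)$ except with probability $Ce^{-cm}$. Thus $k_o>c_2m$. ∎

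## 9. THE ROLE OF BOUNDS ON THE MULTIPLIERS.

A common response to zero multipliers is to impose an assurance region [19], such as

$$\alpha_iv_1\le v_i\le\alpha_i'v_1\qquad(i=2,\dots,m),\tag{19}$$

where $0\le\alpha_i<\alpha_i'$. In a perturbed domain the cube-root law persists under these restrictions.

**Corollary 11.** *In a perturbed domain, with probability at least $1-1/n$, the following holds for all choices of the bounds (19). If a DMU has restricted score less than one, then in each of its optimal solutions at most $K$ of $v_2,\dots,v_m$ lie strictly between their bounds.*

Proof: Take an optimal solution of the envelopment program dual to the restricted multiplier program. Its value $\theta$ lies in $(0,1)$, so $\lambda_o=0$. If $v_i$ lies strictly between its bounds, the dual variables of both bounds vanish. Complementary slackness then gives $\sum_{j\ne o}\lambda_jx_{ij}=\theta x_{io}$. For perturbed domains, the proof of Theorem 2 used only the equalities (7), so at most $K$ inputs have this property. ∎

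Thus, for fixed $D$ and $R$ and $\log n=o(m)$, all but a vanishing fraction of the ratios $v_i/v_1$ reported for an inefficient DMU are bounds supplied by the analyst.

## 10. CONCLUDING REMARKS.

In frontier domains with many inputs, the three classes of the CCT conjecture appear in succession. The class $E$ keeps a positive share while $n$ is at most exponential in $m$. The class $NF$ then contains almost every DMU, until $NE'$ replaces it near $n=m^{m/2}$. In the middle range the scores are consistent, yet almost every DMU is assigned slack in inputs whose true marginal products are positive.

The results have limits. The constants are not optimized, and the theorems describe orders of growth. Theorem 3 is proved for one output and for input densities that stay positive up to the faces of a cube; other designs may have other thresholds. Finally, we have not determined how the DMUs divide between $NF$ and $NE'$ when $\rho$ lies between the orders $m/\log m$ and $m\log m$.
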